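\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Exact Lower Bounds and Optimal Shrinkage for Least Squares using Arbitrary Linear Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random projection compresses a least squares problem $(A,y)$ with $n$ rows and $d$ unknowns to the $m(d+1)$ numbers $(SA,Sy)$. We ask whether other oblivious linear measurements of the entries of $(A,y)$, followed by any estimator, can give a smaller prediction error. Suppose $k$ measurements are allowed, and let $m=\lfloor k/(d+1)\rfloor$. First, for $d+2\le m<n$ we show that the minimax expected error, relative to the optimal residual, is exactly $\frac{n-m}{n-d}\cdot\frac{d}{m-d-1}$. We also find the exact number of measurements needed for a given accuracy and failure probability. Second, when the signal-to-noise ratio is at most $\eta^2$, $d\to\infty$ and $n\gg\max(m,d)$, we show that the minimax error is asymptotic to $(\eta^{-2}+(m-d)_+/d)^{-1}$ whenever this quantity stays bounded. It is attained by shrinking the Gaussian sketch solution. Thus shrinkage, which Sridhar, Pilanci and \"Ozg\"ur showed to be near-optimal for the Gaussian sketch when $m\gg d$ and $A$ is well conditioned, has the best worst case constant among all linear sketches and at every ratio $m/d$. Both results rest on a reduction from an arbitrary linear sketch to a staircase pattern of observed entries.
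\end{abstract}

\section{Introduction}
Given a data matrix $A\in\R^{n\times d}$ and a data vector $y\in\R^n$ with $n>d$, the least squares problem asks for
\begin{equation*}
x_{LS}=\arg\min_{x\in\R^d}\norm{Ax-y}^2 .
\end{equation*}
When $n$ is too large for the data to be stored or transmitted, it is common to draw a random $S\in\R^{m\times n}$, keep only $SA$ and $Sy$, and return the classical sketched solution
\begin{equation}
\label{eq:classical}
\widehat x=\arg\min_{x\in\R^d}\norm{SAx-Sy}^2 .
\end{equation}
With $y^\perp=y-Ax_{LS}$, the relative prediction error of a vector $x$ and the signal-to-noise ratio (SNR) of the data are
\begin{equation*}
\err(x;A,y)=\frac{\norm{A(x-x_{LS})}^2}{\norm{y^\perp}^2}=\frac{\norm{Ax-y}^2}{\norm{y^\perp}^2}-1,
\qquad
\rho(A,y)=\frac{\norm{Ax_{LS}}^2}{\norm{y^\perp}^2}.
\end{equation*}

Sridhar, Pilanci and \"Ozg\"ur \cite{spo} treated the recovery of $x_{LS}$ from a Gaussian sketch as an estimation problem. They proved that every estimator has worst case expected error at least $d/m$, and at least
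\begin{equation}
\label{eq:spo}
\frac dm\left(1-\frac{\pi^2 d}{m\eta^2}\cdot\frac{\sigma_{\max}(A^TA)}{\sigma_{\min}(A^TA)}\right)
\end{equation}
if it is known that $\rho(A,y)\le\eta^2$. They also gave a James--Stein estimator that approaches this bound, apart from the factor $\pi^2$, when $m\gg d\gg1$ and $A$ is well conditioned.

This leaves open the best error when $m$ is comparable to $d$, or when $\eta^2\le\pi^2d/m$, where (\ref{eq:spo}) gives no information. It also leaves open whether a different sketch would do better. What makes a sketch convenient for streaming and distributed data is that it is linear in the data, and multiplication from the left is a very special linear map. One could sketch each column with its own matrix, give some columns more measurements than others, sketch from both sides, or mix all $n(d+1)$ entries. In this paper we optimize over all such maps and all estimators together.

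\subsection{Our Contributions}
Let $k$ be the number of scalar measurements, and let $m=\lfloor k/(d+1)\rfloor$ be the number of rows of $(SA,Sy)$ that this budget would buy.

Our first result (Theorem \ref{theo:exact}) is exact in finite dimensions. No linear sketch with any estimator has a smaller worst case expected error than (\ref{eq:classical}) with $m$ random orthonormal rows. If $n\ge m+d+2$, the same is true of every tail probability. This determines the exact number of measurements needed for a $(1+\epsilon)$-approximation with failure probability $\delta$ (Corollary \ref{cor:size}).

Our second result (Theorem \ref{theo:snr}) replaces (\ref{eq:spo}) by the asymptotic lower bound
\begin{equation}
\label{eq:R}
R=\left(\frac1{\eta^2}+\frac{(m-d)_+}{d}\right)^{-1}
\end{equation}
over all data with SNR at most $\eta^2$. It applies to every linear sketch of a tall problem, holds with probability tending to one, and remains valid if the estimator is given all of $y$ for free. A multiple of the Gaussian sketch solution attains it. In particular, when $\eta$ is bounded, no sketch with at most $d^2$ measurements asymptotically improves on the estimate $0$.

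The main tool (Lemma \ref{lem:transfer}) says that in the worst case a linear sketch is no more useful than the first $m_j$ entries of each column $j$, for some $m_1\ge m_2\ge\cdots$ with $\sum_jm_j\le k$. The first result follows quickly from this. For the second, the sketch may choose its staircase at random, so we construct one distribution on the data that is hard for all staircases at once.

\subsection{Previous Works}
The exact expected error of the Gaussian sketch is given in \cite{ahfock,bartan,spo}. Epperly and Webber \cite{ew} computed it for random orthonormal sketches, and proved that these are minimax among all matrices $S$ when the estimator is (\ref{eq:classical}). In the other direction, ordinary least squares is minimax among all estimators in the linear model with a given random design \cite{mourtada}, which for the Gaussian sketch gives the value $d/(m-d-1)$. Each of these results fixes either the estimator or the sketch, and both concern multiplication from the left. Pilanci and Wainwright \cite{pw} proved lower bounds up to constants for any estimator based on $(SA,Sy)$, under a moment condition on $S$. Clarkson and Woodruff \cite{cw} proved that one-pass turnstile algorithms for regression need $\Omega(d^2\epsilon^{-1}\log(nd))$ bits. Their model allows nonlinear summaries, but counts bits and does not determine the constant.

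Shrinkage of least squares under a Gaussian design goes back to \cite{stein,baranchik}. The work closest to our second result is that of Dicker \cite{dicker11,dicker13}. He computed the risk of the best multiple of the least squares solution, gave an adaptive version of it, and proved its asymptotic optimality among estimators that are equivariant under changes of basis. He also showed that such estimators are useless with fewer samples than unknowns. The estimators in Section \ref{sec:estimator} are essentially his. What is new here is the lower bound, which assumes neither equivariance nor any form for the measurements.

The proofs borrow several classical ideas. The nested subspaces in Lemma \ref{lem:stair} are an analogue of generic initial ideals \cite{bayer}, and the rank argument there is of the kind used by Flanders \cite{flanders}. Gaussian priors near the boundary of a ball are due to Pinsker \cite{pinsker}. Diffuse priors on triangular matrices are a form of the Hunt--Stein argument, as used in \cite{js}. Treating a staircase of observations by successive regressions goes back to Anderson \cite{anderson57}.

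\subsection{Organization}
Section \ref{sec:background} defines the model and collects known facts. Section \ref{sec:lower} states the reduction and the two lower bounds. Section \ref{sec:estimator} gives the shrinkage estimators and compares their error with the lower bound. Section \ref{sec:conclusion} lists some remaining questions, and Section \ref{sec:proofs} contains the proofs.

\section{Background}
\label{sec:background}
\subsection{Linear Sketches for Least Squares Optimization}
An \emph{instance} is a pair $(A,y)$ for which $[A\ y]$ has full column rank. Norms are Euclidean for vectors and spectral for matrices. We write $\err(x)$ and $\rho$ when the instance is clear.

A \emph{method with $k$ measurements} consists of a random seed $\omega$ whose law does not depend on the data, a linear map $\cL_\omega:\R^{n\times(d+1)}\to\R^k$, and an estimator
\begin{equation*}
\widetilde x=\widetilde x\big(\omega,\cL_\omega[A\ y]\big)\in\R^d .
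\end{equation*}
We require only measurability. For invertible $G$, $u\in\R^d$ and $s\ne0$, we have the invariance
\begin{equation}
\label{eq:invariance}
\err(x;AG,Au+sy)=\err\big((Gx-u)/s;A,y\big).
\end{equation}

The \emph{Gaussian sketch} has i.i.d.\ $\N(0,1/m)$ entries $S_{ij}$. The \emph{orthonormal sketch} consists of $m$ rows of a uniformly random orthogonal matrix. Both use $m(d+1)$ measurements. The next lemma is standard. Chi-squared variables in a ratio are independent.

\begin{lemma}
\label{lem:classical}
Let $m\ge d$.
\begin{enumerate}[(a)]
\item For the Gaussian sketch, $\err(\widehat x)$ has the law of $\chi^2_d/\chi^2_{m-d+1}$. If $m\ge d+2$, then $\E\widehat x=x_{LS}$ and $\E\err(\widehat x)=d/(m-d-1)$.
\item For the orthonormal sketch, the law of $\err(\widehat x)$ does not depend on the instance. If $H_{n,m}$ has this law, then $H_{n,m}$ converges in law to $\chi^2_d/\chi^2_{m-d+1}$ as $n\to\infty$.
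\end{enumerate}
\end{lemma}

\subsection{Gaussian Matrices and Anderson's Inequality}
Let $X$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. For a fixed unit vector $w$ \cite{muirhead},
\begin{equation}
\label{eq:wishart}
1/\big(w^T(X^TX)^{-1}w\big)\sim\chi^2_{a-b+1}.
\end{equation}
With probability at least $1-2e^{-u^2/2}$ \cite{ds},
\begin{equation}
\label{eq:singular}
\sqrt a-\sqrt b-u\le\sigma_{\min}(X)\le\sigma_{\max}(X)\le\sqrt a+\sqrt b+u .
\end{equation}
Anderson's inequality \cite{anderson55} states that if $z$ has an even density with convex superlevel sets, and $C$ is convex and symmetric, then $\Prob(z+z_0\in C)\le\Prob(z\in C)$ for every $z_0$.

\section{Error Lower Bounds for Linear Sketches}
\label{sec:lower}
\subsection{Reduction to Staircases}
The first lemma is deterministic. It describes what a linear map sees after the columns are put on very different scales and then mixed generically. Write $z_1,\dots,z_p$ for the columns of $Z\in\R^{n\times p}$, and let $D_t=\operatorname{diag}(t,t^2,\dots,t^p)$.

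\begin{lemma}
\label{lem:stair}
Let $\cL:\R^{n\times p}\to\R^k$ be linear, and let $G\in\R^{p\times p}$ have rows $g_1^T,\dots,g_p^T$. For almost every $(g_1,\dots,g_{p-1})$ and every $g_p$, there are
\begin{enumerate}[(i)]
\item orthogonal projections $P_1\succeq\dots\succeq P_p$ on $\R^n$ with $\sum_j\rank P_j\le k$, and
\item linear maps $\Phi_t$ on $\R^{n\times p}$ that tend to the identity as $t\to0$,
\end{enumerate}
such that $\cL(\Phi_t(Z)D_tG)$ depends on $Z$ only through $P_1z_1,\dots,P_pz_p$.
\end{lemma}

To turn this into a lower bound, let $\nu$ be a law for $[A\ y]$ that has a density and is invariant under orthogonal transformations of $\R^n$. Let $\psi:[0,\infty)\to[0,1]$ be continuous and nondecreasing. Define
\begin{equation*}
\cB(m_1,\dots,m_{d+1})=\inf_a\ \E_\nu\,\psi(\err(a;A,y)),
\end{equation*}
where $a$ ranges over estimators that see the first $m_j$ entries of column $j$ of $[A\ y]$. Let $\mathcal S_p(k)$ be the set of \emph{staircases}, meaning integers $n\ge m_1\ge\dots\ge m_p\ge0$ with $\sum_jm_j\le k$.

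\begin{lemma}
\label{lem:transfer}
Every method with $k$ measurements satisfies
\begin{equation}
\label{eq:transfer_a}
\sup_{A,y}\ \E\,\psi(\err(\widetilde x))\ \ge\ \min_{\mathcal S_{d+1}(k)}\cB(m_1,\dots,m_{d+1}).
\end{equation}
Moreover, even if its estimator is also given $y$,
\begin{equation}
\label{eq:transfer_b}
\sup_{\rho(A,y)\le\eta^2}\E\,\psi(\err(\widetilde x))\ \ge\ \min_{\mathcal S_d(k)}\cB(m_1,\dots,m_d,n)-\nu(\rho>\eta^2).
\end{equation}
\end{lemma}

\subsection{Exact Lower Bound without Prior Knowledge}
\begin{theorem}
\label{theo:exact}
Let $m=\lfloor k/(d+1)\rfloor<n$. The infima below range over all methods with $k$ measurements.
\begin{enumerate}[(a)]
\item If $m\ge d+2$, then
\begin{equation}
\label{eq:exact}
\inf\ \sup_{A,y}\ \E\err(\widetilde x)=\frac{n-m}{n-d}\cdot\frac{d}{m-d-1}.
\end{equation}
If $m\le d+1$, the left side is infinite.
\item If $m\ge d$ and $n\ge m+d+2$, then for every $t\ge0$,
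\begin{equation*}
\inf\ \sup_{A,y}\ \Prob(\err(\widetilde x)>t)=\Prob(H_{n,m}>t).
\end{equation*}
\item If $m<d$, then $\inf\sup_{A,y}\Prob(\err(\widetilde x)>t)=1$ for every $t\ge0$.
\end{enumerate}
The infima in (\ref{eq:exact}) and in (b) are attained by (\ref{eq:classical}) with the orthonormal sketch.
\end{theorem}

Note that the minimax error changes only when $k$ reaches a multiple of $d+1$. The remaining measurements have no value in the worst case, however they are used.

\begin{corollary}
\label{cor:size}
Fix $d$, $\epsilon>0$ and $\delta\in(0,1)$. The least $k$ for which, for every $n$, some method with $k$ measurements achieves $\norm{A\widetilde x-y}^2\le(1+\epsilon)\norm{y^\perp}^2$ with probability at least $1-\delta$ on every instance is
\begin{equation*}
(d+1)\cdot\min\left\{m\ge d:\ \Prob\big(\chi^2_d/\chi^2_{m-d+1}>\epsilon\big)\le\delta\right\}.
\end{equation*}
For fixed $\epsilon,\delta$ and $d\to\infty$, this is $(1+o(1))\,d^2(1+1/\epsilon)$.
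\end{corollary}

\subsection{Lower Bound under an SNR Constraint}
\begin{theorem}
\label{theo:snr}
Let $n$, $k$ and $\eta>0$ depend on $d$, let $m=\lfloor k/(d+1)\rfloor$, and let $R$ be as in (\ref{eq:R}). Suppose that $n/\max(m,d)\to\infty$ and $R$ stays bounded as $d\to\infty$. Then for every $\epsilon>0$,
\begin{equation*}
\inf\ \sup_{\rho(A,y)\le\eta^2}\ \Prob\big(\err(\widetilde x)\ge(1-\epsilon)R\big)\longrightarrow1,
\end{equation*}
where the infimum ranges over all methods with $k$ measurements. This remains true if the estimator is also given $y$.
\end{theorem}

The quantity $R$ is bounded if $\eta$ is bounded, or if $m/d$ stays above a constant larger than one. There is no upper limit on $m/d$ and no lower limit on $\eta$.

\section{James--Stein Estimators for Least Squares}
\label{sec:estimator}
\subsection{The Estimators}
Use the Gaussian sketch with $m\ge d+2$ rows, and put $v=d/(m-d-1)$. Following \cite{dicker11,dicker13}, define
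\begin{equation*}
\widehat x_\eta=\frac{\eta^2}{\eta^2+v}\,\widehat x,
\qquad
\widehat x_{ad}=\frac{\widehat\rho}{\widehat\rho+v}\,\widehat x,
\qquad
\widehat\rho=\left(\frac{(m-d)\norm{SA\widehat x}^2}{m\norm{SA\widehat x-Sy}^2}-\frac dm\right)_+ .
\end{equation*}
For $m\le d+1$ put $\widehat x_\eta=0$. Both estimators are computed from a single sketch $(SA,Sy)$, and the second does not need $\eta$.

\subsection{Upper Bound on Error}
Part (a) below is the calculation of \cite[Proposition 4]{dicker11}. Part (b) is a version of the adaptation result of that paper, stated in a form that covers all ratios $m/d>1$.

\begin{theorem}
\label{theo:upper}
\begin{enumerate}[(a)]
\item If $\rho(A,y)\le\eta^2$, then $\E\err(\widehat x_\eta)\le\big(\eta^{-2}+(m-d-1)_+/d\big)^{-1}$.
\item There is an absolute constant $C$ such that, for $d\ge20$, $m\ge d+20$ and every instance,
\begin{equation*}
\sqrt{\E\err(\widehat x_{ad})}\le\sqrt{\frac{\rho v}{\rho+v}}+C\sqrt{v\left(\frac1d+\frac1{m-d}\right)} .
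\end{equation*}
\end{enumerate}
\end{theorem}

\subsection{Matching the Upper and Lower Bounds}
The reciprocal of the bound in Theorem \ref{theo:upper}(a) differs from $1/R$ by at most $1/d$. So under the assumptions of Theorem \ref{theo:snr},
\begin{equation}
\label{eq:match}
\inf\ \sup_{\rho(A,y)\le\eta^2}\E\err(\widetilde x)=(1+o(1))\left(\frac1{\eta^2}+\frac{(m-d)_+}{d}\right)^{-1},
\end{equation}
and $\widehat x_\eta$ attains this value. So does $\widehat x_{ad}$, provided that $m-d\to\infty$ and $\eta^2\gg v/\min(d,m-d)$.

For example, take $m=2d$ and $\eta=1$. The bound (\ref{eq:spo}) is negative, while (\ref{eq:match}) tends to $1/2$. At $\rho=1$ the shrinkage factor proposed in \cite{spo} tends to $\rho/(\rho+d/m)=2/3$. A factor of $2/3$ gives limiting error $5/9$, so the stronger shrinkage above is needed.

The bounds (\ref{eq:spo}) and (\ref{eq:match}) differ in scope. The former holds for each fixed $A$ and in finite dimensions. The latter is asymptotic, and its worst case includes $A$. Some condition of this kind on $A$ is necessary: if $A^TA$ is known and $m$ is proportional to $d$, ridge regression improves on scalar shrinkage \cite{dicker11,dicker16}.

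\section{Conclusion and Further Directions}
\label{sec:conclusion}
In the worst case, nothing is gained by going beyond multiplication from the left. Without prior knowledge, the classical solution from an orthonormal sketch is exactly optimal among all linear sketches of the same size. With an SNR bound, a shrunken Gaussian sketch solution is asymptotically optimal in the same class for tall problems.

We have not determined the minimax error under an SNR bound when $n$ is comparable to $m$, or the size of the $o(1)$ term in (\ref{eq:match}). Our hard instances have no bound on their condition number or precision, and it would be interesting to know how the answer changes under such bounds. Adaptively chosen measurements and regression with several response vectors are also natural next cases.

\section{Proofs}
\label{sec:proofs}
\subsection{Proof of Lemma \ref{lem:classical}}
Let the columns of $U$ be an orthonormal basis of $\range(A)$, and let $u=y^\perp/\norm{y^\perp}$. Since $\widehat x-x_{LS}=(SA)^\dagger Sy^\perp$, we have $\err(\widehat x)=\norm{(SU)^\dagger Su}^2$.

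For the Gaussian sketch, $[X\ \xi]=\sqrt m\,S[U\ u]$ is standard Gaussian. Given $X$, the vector $X^\dagger\xi$ is $\N(0,(X^TX)^{-1})$. Its squared norm therefore has the law of $g^T(X^TX)^{-1}g$ for an independent $g\sim\N(0,I_d)$, and (a) follows from (\ref{eq:wishart}). For the orthonormal sketch, $S[U\ u]$ has the law of an $m\times(d+1)$ corner of a random orthogonal matrix. After multiplication by $\sqrt n$ this converges in law to a standard Gaussian matrix, which gives (b). \done

\subsection{Proof of Lemma \ref{lem:stair}}
Define $\cL_j:\R^n\to\R^k$ by $\cL_jz=\cL(zg_j^T)$, so that $\cL(ZD_tG)=\sum_jt^j\cL_jz_j$. Let
\begin{equation*}
V_j=\range[\cL_1\ \cdots\ \cL_j],\qquad V_0=\{0\},\qquad K_j=\{z:\cL_jz\in V_{j-1}\},
\end{equation*}
and let $P_j$ project onto $K_j^\perp$. Then $\rank P_j=\dim V_j-\dim V_{j-1}$, so the ranks sum to at most $k$.

The entries of $[\cL_1\ \cdots\ \cL_j]$ are linear in $(g_1,\dots,g_j)$. Hence its rank takes its largest possible value outside the zero set of a nonzero polynomial. Assume that it does so for every $j<p$. We claim that then $K_j\subseteq K_{j+1}$.

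Let $z\in K_j$, and put $T_0=[\cL_1\ \cdots\ \cL_j]$ and $T_1=[0\ \cdots\ 0\ \cL_{j+1}]$, each with $j$ blocks. There is a $w\in\ker T_0$ whose last block is $z$. Suppose that $T_1w=\cL_{j+1}z\notin V_j$, and choose $u_1,\dots,u_r$ such that the $T_0u_i$ form a basis of $V_j$. For small $s\ne0$, the $r+1$ vectors
\begin{equation*}
(T_0+sT_1)u_1,\ \dots,\ (T_0+sT_1)u_r,\qquad s^{-1}(T_0+sT_1)w=T_1w
\end{equation*}
are independent. But $T_0+sT_1$ is the matrix obtained by replacing $g_j$ with $g_j+sg_{j+1}$, so this contradicts maximality of the rank. Thus $z\in K_{j+1}$, which proves (i).

By the definition of $K_j$, there are matrices $C_{ij}$ with $\cL_j(I-P_j)=\sum_{i<j}\cL_iC_{ij}$. Let column $i$ of $\Phi_t(Z)$ be $z_i-\sum_{j>i}t^{j-i}C_{ij}z_j$. Then $\Phi_t$ tends to the identity, and
\begin{equation*}
\cL(\Phi_t(Z)D_tG)=\sum_jt^j\cL_jz_j-\sum_jt^j\cL_j(I-P_j)z_j=\sum_jt^j\cL_jP_jz_j .
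\end{equation*}
\done

\subsection{Proof of Lemma \ref{lem:transfer}}
Take $p=d+1$ and let $g_p$ be the last coordinate vector. By Fubini's theorem, we can fix $g_1,\dots,g_d$ so that $G$ is invertible and Lemma \ref{lem:stair} applies to $\cL_\omega$ for almost every $\omega$.

Draw $M\sim\nu$ and run the method on the instance $MD_tG$, which does not depend on $\omega$. The last row of $D_tG$ is $(0,\dots,0,t^p)$. So by (\ref{eq:invariance}), the output can be converted to a vector $a_{\omega,t}(\cL_\omega(MD_tG))$ that has the same error on the instance $M$. The left side of (\ref{eq:transfer_a}) is therefore at least $\E\,r_t(\omega)$, where
\begin{equation*}
r_t(\omega)=\E_M\,\psi\Big(\err\big(a_{\omega,t}(\cL_\omega(MD_tG));M\big)\Big).
\end{equation*}

Fix $\omega$, and let $M_t=\Phi_t(M)$. As $\nu$ has a density and $\Phi_t$ tends to the identity, the law of $M_t$ tends to $\nu$ in total variation. Replacing both occurrences of $M$ in the integrand by $M_t$ thus changes $r_t(\omega)$ by $o(1)$ as $t\to0$.

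Next we change the second occurrence back. For fixed $M$ of full column rank, $\norm{M_tw}/\norm{Mw}\to1$ uniformly in $w\ne0$. Since
\begin{equation*}
1+\err(a;M)=\frac{\norm{M(a,-1)}^2}{\min_{a'}\norm{M(a',-1)}^2},
\end{equation*}
the ratio $(1+\err(a;M_t))/(1+\err(a;M))$ tends to one uniformly in $a$. As $\psi$ is continuous, monotone and bounded, $\sup_a|\psi(\err(a;M_t))-\psi(\err(a;M))|\to0$. Dominated convergence gives
\begin{equation*}
r_t(\omega)=\E_M\,\psi\Big(\err\big(a_{\omega,t}(\cL_\omega(M_tD_tG));M\big)\Big)+o(1).
\end{equation*}
The estimator in this expression sees only the projection $P_j$ of column $j$ of $M$, for each $j$. The projections are nested, so one orthogonal transformation takes them all to projections onto initial coordinates. This transformation preserves $\nu$ and the error. Hence $\liminf_{t\to0}r_t(\omega)$ is at least the right side of (\ref{eq:transfer_a}), and Fatou's lemma proves (\ref{eq:transfer_a}).

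For (\ref{eq:transfer_b}), an estimator that knows $y$ can pass between $\cL_\omega[A\ y]$ and $\cL_\omega[A\ 0]$. Apply the same argument with $p=d$ to the map $A\mapsto\cL_\omega[A\ 0]$ and the instance $(AD_tG,y)$, where $[A\ y]\sim\nu$ and $\Phi_t$ acts on $A$ only. This instance has the same SNR as $(A,y)$. Instances with SNR above $\eta^2$ contribute at most $\nu(\rho>\eta^2)$ to the average of $\psi$. \done

\subsection{Proof of Theorem \ref{theo:exact} and Corollary \ref{cor:size}}
Every staircase in $\mathcal S_{d+1}(k)$ has $m_{d+1}\le m$. By (\ref{eq:transfer_a}), it suffices to bound $\cB(n,\dots,n,m)$, in which the estimator $a$ sees $A$ and $Sy$ for $S=[I_m\ 0]$. Let $\nu$ be the law under which $A$ is standard Gaussian and
\begin{equation*}
y=Ax+\xi,\qquad x\sim\N(0,\tau^2I_d),\qquad \xi\sim\N(0,I_n),
\end{equation*}
with $A,x,\xi$ independent. We will let $\tau\to\infty$.

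For (c), choose a unit vector $u\in\ker(SA)$. Condition on $A$, $\xi$ and the component of $x$ orthogonal to $u$. This fixes $a$ and $y^\perp$. Since $x_{LS}=x+A^\dagger\xi$, the event $\err(a)\le t+1$ confines $u^Tx\sim\N(0,\tau^2)$ to an interval of length at most $2\sqrt{t+1}\,\norm{y^\perp}/\norm{Au}$. Its probability tends to zero uniformly over estimators. Taking $\psi=0$ on $[0,t]$ and $\psi=1$ on $[t+1,\infty)$ proves (c), and hence (a) for $m<d$.

Now let $m\ge d$ and $\widehat x=(SA)^\dagger Sy$. The space $\mathcal H_1=\{S^Tu:u\perp\range(SA)\}$ has dimension $m-d$ and lies in $\range(A)^\perp$. Let $\mathcal H_2$ be its orthogonal complement there, of dimension $n-m$. Let $\xi_1,\xi_2$ be the projections of $\xi$ onto these spaces, and put $K=A(SA)^\dagger S$. Then
\begin{equation*}
y^\perp=\xi_1+\xi_2,\qquad Sy=SA\widehat x+S\xi_1,\qquad A(\widehat x-x_{LS})=K\xi_2 .
\end{equation*}
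So $f=A(a-\widehat x)$ is a function of $(A,\xi_1,\widehat x)$, and
\begin{equation}
\label{eq:ef}
\err(a)=e_f:=\frac{\norm{f+K\xi_2}^2}{\norm{\xi_1}^2+\norm{\xi_2}^2}.
\end{equation}
Given $(A,\xi)$, the law of $\widehat x$ is $\N((SA)^\dagger S\xi,\tau^2I)$. Hence the total variation distance between the laws of $(A,\xi,\widehat x)$ and $(A,\xi,x)$ tends to zero. At a cost of $o(1)$, uniformly over estimators, we may replace $\widehat x$ by $x$ in the argument of $f$. After this replacement, $\xi_2$ is standard Gaussian on $\mathcal H_2$ given $(A,\xi_1,f)$.

The variable $e_0$, obtained by setting $f=0$, is $\err(\widehat x)$. It has the law of $H_{n,m}$, because $\nu$ is orthogonally invariant and rotating the instance is the same as rotating $S$.

For (a), take $\psi(e)=\min(e/T,1)$. Let $e_f^-$ be (\ref{eq:ef}) with $-\xi_2$ in place of $\xi_2$. It has the same law as $e_f$, and $e_f+e_f^-\ge2e_0$. As $\psi$ is subadditive and nondecreasing, $2\E\psi(e_f)\ge\E\psi(2e_0)$. Letting $\tau\to\infty$ gives
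\begin{equation*}
\sup_{A,y}\E\err(\widetilde x)\ge T\sup_{A,y}\E\psi(\err(\widetilde x))\ge\E\min(H_{n,m},T/2).
\end{equation*}
Letting $T\to\infty$ gives the lower bound $\E H_{n,m}$, which the orthonormal sketch attains.

It remains to compute this mean; see also \cite[Theorem 2.1]{ew}. The variable $e_0$ depends on $y^\perp$ only through its direction, so it is independent of $\norm{y^\perp}^2\sim\chi^2_{n-d}$. Thus $(n-d)\E e_0=\E\norm{K\xi_2}^2$. The map $K$ is the identity on $\range(A)$ and zero on $\mathcal H_1$. Splitting $A$ into its first $m$ and last $n-m$ rows, we get
\begin{equation*}
\E\norm{K\xi_2}^2=\E\norm{K}_F^2-d=(n-m)\,\E\tr\big((A^TS^TSA)^{-1}\big).
\end{equation*}
By (\ref{eq:wishart}), the last expectation is $d/(m-d-1)$ for $m\ge d+2$, and is infinite for $m\in\{d,d+1\}$. This proves (a).

For (b), condition on $A,\xi_1,f$ and $\norm{\xi_2}$. Since $\rank K\le d$, we have $K\xi_2=Kz$, where $z$ is the projection of $\xi_2$ onto a fixed $d$-dimensional subspace of $\mathcal H_2$. The vector $\xi_2$ is uniform on a sphere, so $z$ has density proportional to
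\begin{equation*}
\big(\norm{\xi_2}^2-\norm z^2\big)^{(n-m-d-2)/2}\qquad\text{on }\norm z<\norm{\xi_2}.
\end{equation*}
This is radial and nonincreasing when $n\ge m+d+2$. Let $Kz_0$ be the projection of $f$ onto the image of that subspace, so that $\norm{f+Kz}\ge\norm{K(z_0+z)}$. Anderson's inequality shows that $e_f$ is stochastically at least $e_0$. Hence $\sup_{A,y}\E\psi(\err(\widetilde x))\ge\E\psi(H_{n,m})$ for every $\psi$. Letting $\psi$ increase to the indicator of $(t,\infty)$ proves (b).

For the corollary, the stated number of measurements suffices by Lemma \ref{lem:classical}(a). Conversely, suppose that $k$ suffices for every $n$. Then $m\ge d$ by (c), and $\Prob(H_{n,m}>\epsilon)\le\delta$ for all large $n$ by (b). Now let $n\to\infty$ and use Lemma \ref{lem:classical}(b). The asymptotic form follows from the law of large numbers. \done

\subsection{An Inequality for Staircases}
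The next lemma will show that, against our prior, it is best to give all columns the same number of measurements. In the application, $t$ is a rescaled column index, $\mu(t)$ is the rescaled number of entries seen in that column, and $g$ is the amount of signal recovered from it.

Fix $\gamma\in(0,1)$ and $\rho_0>0$, and put
\begin{equation}
\label{eq:bc}
c=\frac{\rho_0(1-\gamma)}{\rho_0+\gamma},\qquad b=1-c,\qquad\text{so that}\quad b-\gamma=\frac{\gamma(1-\gamma)}{\rho_0+\gamma}>0 .
\end{equation}
For $0\le t\le\gamma$ and $\mu\ge0$, define
\begin{equation}
\label{eq:g}
r(t)=\frac{b(1-t)}{b-t},\qquad s(t)=r'(t)=\frac{bc}{(b-t)^2},\qquad
g(t,\mu)=\frac{s(t)^2(\mu-t)_+^2}{\mu\,\big(r(t)+s(t)(\mu-t)_+\big)},
\end{equation}
with $g(t,0)=0$. Then $r(0)=1$, $r(\gamma)=1+\rho_0$, and $g$ is nondecreasing in $\mu$.

\begin{lemma}
\label{lem:alloc}
If $\mu:(0,\gamma]\to[0,\infty)$ is nonincreasing and $\int_0^\gamma\mu\le\gamma$, then $\int_0^\gamma g(t,\mu(t))\,dt\le c\rho_0$.
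\end{lemma}

\noindent\emph{Proof.} Adding a constant to $\mu$, we may assume that $F(t)=\int_0^t\mu$ satisfies $F(\gamma)=\gamma$. Monotonicity of $\mu$ gives $\max(t,t\mu(t))\le F(t)\le\gamma<b$. Write $g=c\,s(t)\,q$, where $q=0$ for $\mu\le t$, and otherwise
\begin{equation*}
q=\frac{(\mu-t)^2}{\mu\big((1-t)^2+c(\mu-1)\big)} .
\end{equation*}
Let $w(t)=1/((b-t)(1-t))$, which is increasing on $[0,b)$. We claim that
\begin{equation}
\label{eq:pointwise}
\frac{q-1}{(b-t)^2}\le\mu(t)\,w(F(t))-w(t).
\end{equation}
The right side has integral zero over $[0,\gamma]$, by the substitution $u=F(t)$. So the claim gives $\int g\le c\int s=c\rho_0$, as required.

Suppose first that $\mu\le1$, and put $\lambda=c/(1-t)\in(0,1)$. We show that $1-q\ge(1-\lambda)(1-\mu)$. This is clear if $\mu\le t$. Otherwise $x=(\mu-t)/(1-t)$ lies in $(0,\mu]$, and
\begin{equation*}
1-q=1-\frac{x^2}{\mu(1-\lambda+\lambda x)}\ge1-\frac{x}{1-\lambda+\lambda x}=\frac{(1-\lambda)(1-x)}{1-\lambda+\lambda x}\ge(1-\lambda)(1-\mu).
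\end{equation*}
Since $1-\lambda=(b-t)/(1-t)$, the left side of (\ref{eq:pointwise}) is at most $(\mu-1)w(t)$. The claim follows from $F(t)\ge t$.

Suppose now that $\mu>1$. Direct expansion gives
\begin{align*}
\frac{q-1}{(b-t)^2}&=\frac{(\mu-1)(b-t^2/\mu)}{(b-t)^2\big((1-t)^2+c(\mu-1)\big)}\le(\mu-1)(b-t^2/\mu)\,w(t)^2,\\
\mu w(t\mu)-w(t)&=(\mu-1)(b-t^2\mu)\,w(t)w(t\mu).
\end{align*}
As $F(t)\ge t\mu$, it suffices to show that $(b-t^2/\mu)/(b-t^2\mu)\le w(t\mu)/w(t)$. This is the product of the two inequalities
\begin{align*}
\frac{b-t^2}{b-t^2\mu}&=1+\frac{t^2(\mu-1)}{b-t^2\mu}\le1+\frac{t(\mu-1)}{b-t\mu}=\frac{b-t}{b-t\mu}&&\text{since }t\le1,\\
\frac{b-t^2/\mu}{b-t^2}&=1+\frac{t^2(\mu-1)}{\mu(b-t^2)}\le1+\frac{t(\mu-1)}{1-t\mu}=\frac{1-t}{1-t\mu}&&\text{since }t\le\mu b .
\end{align*}
\done

\subsection{Proof of Theorem \ref{theo:snr}}
Throughout this proof, the estimator is given $y$.

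\paragraph{Step 1: Reduction to the main range.}
We will prove the following statement. Let $\bar m$ be real, with $k\le d\bar m$ and $n/\bar m\to\infty$. Suppose that $\gamma=d/\bar m$ stays below a constant less than one, and that $\rho_0/\gamma$ stays between two positive constants. Put $\bar v=\gamma/(1-\gamma)$ and $f(u)=u\bar v/(u+\bar v)$. Then for every fixed $\theta\in(0,1)$,
\begin{equation}
\label{eq:core}
\inf\ \sup_{\rho(A,y)\le(1+\theta)\rho_0}\Prob\big(\err(\widetilde x)\ge(1-\theta)f(\rho_0)\big)\longrightarrow1 .
\end{equation}

To deduce the theorem, let $R\le R_0$, put $w=(m-d)_+/d$, and define
\begin{equation*}
1/\bar v=(1+\theta)w+\theta/R_0,\qquad \bar m=d(1+1/\bar v).
\end{equation*}
Then $\bar v$ is bounded and $\bar m=O(\max(m,d))$. For large $d$ we have $k/d\le d(1+w)+3+w\le\bar m$. Also $f(\eta^2)\ge R/(1+2\theta)$, because $w\le1/R$ and $1/R_0\le1/R$. Let $\eta_0^2$ be the point of $[\theta\bar v,\bar v/\theta]$ nearest to $\eta^2$, and take $\rho_0=\eta_0^2/(1+\theta)$. Then (\ref{eq:core}) applies, and $f(\rho_0)\ge f(\eta_0^2)/(1+\theta)$.

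If $\eta_0\le\eta$, the instances in (\ref{eq:core}) have SNR at most $\eta^2$, and $f(\eta_0^2)\ge f(\eta^2)/(1+\theta)$.

If $\eta_0>\eta$, turn the given method into one for $n-1$ rows by appending the row $(0,\dots,0,\lambda\norm y)$ to $[A\ y]$. This is allowed because the estimator knows $y$. Appending the row preserves $x_{LS}$, and divides both the SNR and the error by $1+\lambda^2(1+\rho)$. Choose $\lambda$ so that $1+\lambda^2(1+\eta_0^2)=\eta_0^2/\eta^2$. An instance with $\rho\le\eta_0^2$ then becomes one with SNR at most $\eta^2$, and its error is multiplied by at least $\eta^2/\eta_0^2$. Here $(\eta^2/\eta_0^2)f(\eta_0^2)=\eta^2/(1+\theta)\ge f(\eta^2)/(1+\theta)$.

In both cases we obtain the threshold $(1-\theta)R/((1+\theta)^2(1+2\theta))$, and the theorem follows by taking $\theta$ small. It remains to prove (\ref{eq:core}).

\paragraph{Step 2: The prior.}
Use the notation of (\ref{eq:bc}) and (\ref{eq:g}). The numbers $c$ and $b-\gamma$ are bounded away from zero, so $r$, $s$, $1/s$ and $s'$ are uniformly bounded on $[0,\gamma]$. Fix a large integer $N$ and let $d\ge4N$. Constants in $O(\cdot)$ will not depend on $N$. The symbols $o$, $O_P$ and $o_P$ refer to $d\to\infty$ with $N$ fixed.

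For $1\le i\le N+1$, let $J_i=\lfloor(i-1)d/N\rfloor$ and $t_i=J_i/\bar m$. Block $i\le N$ consists of the $d_i=J_{i+1}-J_i$ columns that follow column $J_i$. A subscript $i$ selects this block, and a subscript $<i$ selects all earlier blocks. Put $\sigma_i=s(t_i)/\bar m$. Draw independently
\begin{itemize}
\item $y\sim\N(0,I_n)$ and a standard Gaussian $\Xi\in\R^{n\times d}$,
\item $\kappa\in\R^d$ with blocks $\kappa_i\sim\N(0,\sigma_iI_{d_i})$,
\item matrices $B_i\in\R^{J_i\times d_i}$ with i.i.d.\ $\N(0,\tau^{2i})$ entries, where $\tau$ is chosen in Step 3.
\end{itemize}
Let $B$ be the strictly block upper triangular matrix with $B_i$ above its $i$th diagonal block. Put $U=I-B$, and let $U_{<i}$ be its leading $J_i\times J_i$ submatrix. Define
\begin{equation*}
Z=y\kappa^T+\Xi,\qquad A=ZU^{-1},\qquad\text{so that}\quad A_i=Z_i+A_{<i}B_i .
\end{equation*}
The law $\nu$ of $[A\ y]$ has a density and is orthogonally invariant. For an estimate $x$, put $\alpha=U^{-1}x$. Then $\err(x;A,y)=\err(\alpha;Z,y)$.

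Given $\kappa$, the rows of $Z$ are i.i.d.\ $\N(0,\Sigma)$ with $\Sigma=I+\kappa\kappa^T$, and
\begin{equation}
\label{eq:regression}
y=Z\beta+\frac{\xi}{\sqrt{1+\norm\kappa^2}},\qquad\beta=\frac{\kappa}{1+\norm\kappa^2},
\end{equation}
where $\xi$ is standard Gaussian and independent of $Z$. Define
\begin{equation}
\label{eq:estar}
e_*(\alpha)=(1+\norm\kappa^2)\norm{\Sigma^{1/2}(\alpha-\beta)}^2=(1+\norm\kappa^2)\big(\norm\alpha^2+(1-\kappa^T\alpha)^2\big)-1 .
\end{equation}
By (\ref{eq:singular}), all singular values of $Z\Sigma^{-1/2}$ are $(1+o_P(1))\sqrt n$. After multiplication by $1+\norm\kappa^2$, the quantities $\norm{Z(Z^\dagger y-\beta)}^2$ and $\norm{y^\perp}^2$ have laws $\chi^2_d$ and $\chi^2_{n-d}$. Since $d/n=o(\gamma)$, uniformly in $\alpha$,
\begin{equation}
\label{eq:population}
\sqrt{\err(\alpha;Z,y)}=(1+o_P(1))\sqrt{e_*(\alpha)}+o_P(\sqrt\gamma).
\end{equation}

Let $r_i=1+\sum_{j<i}d_j\sigma_j$. The sum is a left Riemann sum of the increasing function $s$. Together with the law of large numbers, this gives
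\begin{equation}
\label{eq:riemann}
r(t_i)-O(\gamma/N)\le r_i\le r(t_i),\qquad 1+\norm{\kappa_{<i}}^2=r_i+o_P(\gamma)\qquad(i\le N+1).
\end{equation}
As $\rho=\err(0)$ and $e_*(0)=\norm\kappa^2$, we conclude that $\nu(\rho>(1+\theta)\rho_0)\to0$.

Finally, minimizing (\ref{eq:estar}) over scalar multiples of $\alpha$ gives
\begin{equation}
\label{eq:angle}
e_*(\alpha)\ge\frac{1+\norm\kappa^2}{1+Q(\alpha)}-1,\qquad Q(\alpha)=\frac{(\kappa^T\alpha)^2}{\norm\alpha^2},\quad Q(0)=0 .
\end{equation}
Our task is thus to bound $Q$ for an estimator that sees a staircase.

\paragraph{Step 3: Removing the mixing matrix.}
Take any staircase in $\mathcal S_d(k)$, and any estimator $x$ that sees $y$ and this staircase of $A$. Let $n_i$ be the least integer that is at least $m_{J_i+1}$ and lies outside all the intervals $[J_j,J_j+d/(2N))$, $j\le N$. Then
\begin{equation}
\label{eq:round}
n\ge n_1\ge\dots\ge n_N,\qquad n_i\le m_{J_i+1}+d/N .
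\end{equation}
Let $S_i$ select the first $n_i$ rows. We reveal $S_iA_i$ for all $i$, which only adds information. Call block $i$ \emph{tall} if $h_i=n_i-J_i\ge d/(2N)$. Otherwise $n_i<J_i$, and we call it \emph{short}. The tall blocks are $1,\dots,L$ for some $L\ge1$. For the rest of this step the dimensions are fixed and $\tau\to\infty$.

We first show that short blocks cannot be used. Let $i$ be short, and choose a unit vector $u\in\ker(S_iA_{<i})$ as a function of $A_{<i}$. Condition on $y$, $Z$, all $B_j$ with $j\ne i$, and $(I-uu^T)B_i$. Because the observed rows are nested, this fixes all observations, and hence $x$. Back substitution in $\alpha=x+B\alpha$ shows that it also fixes $\alpha_i,\dots,\alpha_N$. The first $J_i$ equations of the same system give
\begin{equation*}
u^TU_{<i}\alpha_{<i}=u^TB_i\alpha_i+\text{a fixed number},\qquad u^TB_i\alpha_i\sim\N(0,\tau^{2i}\norm{\alpha_i}^2).
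\end{equation*}
Bounding the Gaussian density, we obtain
\begin{equation}
\label{eq:short}
\Prob\big(\norm\alpha\le d,\ \norm{\alpha_i}\ge1/\bar m\big)\le d\bar m\,\tau^{-i}\,\E\norm{U_{<i}} .
\end{equation}
This tends to zero, since $U_{<i}$ involves only scales up to $\tau^{i-1}$.

For a tall block $i$, let $X_i=S_iZ_{<i}$, which has full column rank almost surely. Let $\Pi_i$ project $\R^{n_i}$ onto $\range(X_i)^\perp$, with $\Pi_1=I$. Define
\begin{equation*}
p_i=\Pi_iS_iy,\qquad T_i=\Pi_iS_iZ_i,\qquad
\bar\kappa_i=\frac{\sigma_iT_i^Tp_i}{1+\sigma_i\norm{p_i}^2},\qquad
\Delta_i=X_i^\dagger S_i(Z_i-y\bar\kappa_i^T).
\end{equation*}
None of these involves $B$. The space $\range(X_i)$ is spanned by the columns of $T_1,\dots,T_{i-1}$ restricted to their first $n_i$ entries. So $\Pi_i$ and $p_i$ are functions of $(y,T_1,\dots,T_{i-1})$. Also put
\begin{equation}
\label{eq:Bhat}
\widehat B_i=(S_iA_{<i})^\dagger S_iA_i=B_i+U_{<i}X_i^\dagger S_iZ_i .
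\end{equation}
Write $T=(T_i)_{i\le L}$, $\widehat B=(\widehat B_i)_{i\le L}$ and $W=(B_i,Z_i)_{i>L}$. We have $S_iA_i=T_i+S_iA_{<i}\widehat B_i$ for tall blocks, and $S_iA_i=S_iZ_i+S_iA_{<i}B_i$ for short ones. By induction, all observations are functions of $(y,T,\widehat B,W)$.

Let $\alpha'$ be the part of $\alpha$ in the tall blocks, extended by zeros when needed. Let $U'=U_{<L+1}$, and let $\Delta$ be the strictly block upper triangular matrix of the same size formed from the $\Delta_i$. Define $a$ by
\begin{equation}
\label{eq:a}
\alpha'=(I-\Delta)a .
\end{equation}
Then $a$ is a function of $(y,T,\widehat B,W)$. Indeed, $U'\alpha'$ is a function of $x$ and $W$ by back substitution. The matrix $U'(I-\Delta)$ is block upper triangular with identity diagonal blocks, and the part above its $i$th diagonal block is
\begin{equation*}
-B_i-U_{<i}\Delta_i=-\widehat B_i+(S_iA_{<i})^\dagger S_iy\,\bar\kappa_i^T,
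\end{equation*}
which is a function of $(y,T,\widehat B)$.

Now condition on $(y,\kappa,Z,W)$. By (\ref{eq:Bhat}), the families $(\widehat B_j)_{j<i}$ and $(B_j)_{j<i}$ determine each other. Given them, $\widehat B_i$ is a translate of the Gaussian matrix $B_i$. Couple the blocks one at a time. We obtain a copy $B'$ of $(B_i)_{i\le L}$, independent of $(y,\kappa,Z,W)$, such that
\begin{equation}
\label{eq:couple}
\Prob(\widehat B\ne B')\le\sum_{2\le i\le L}\E\min\big(1,\ \tau^{-i}\norm{U_{<i}X_i^\dagger S_iZ_i}_F\big).
\end{equation}
This also tends to zero as $\tau\to\infty$.

The right sides of (\ref{eq:short}) and (\ref{eq:couple}) do not depend on the estimator, and there are finitely many staircases. For each $d$ we therefore choose one $\tau$ that makes all of them at most $1/d$. After a change on an event of probability at most $1/d$, we may assume that the vector $a$ in (\ref{eq:a}) is a function of $(y,T,B',W)$.

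\paragraph{Step 4: The correlation with the signal.}
Let $d\to\infty$ along any sequence of staircases and estimators. Let $i$ be a tall block, and let $\cF_i$ be generated by $(y,T,B',W,\kappa_{<i},Z_{<i})$.

Given $(y,\kappa_{<i},Z_{<i})$, the variables $\kappa_i$, $\Pi_iS_i\Xi_i$ and $X_i^\dagger S_i\Xi_i$ are independent and Gaussian, and $T_i=p_i\kappa_i^T+\Pi_iS_i\Xi_i$. Conditioning also on $T_i$ gives
\begin{equation}
\label{eq:posterior}
\begin{gathered}
\kappa_i\sim\N\Big(\bar\kappa_i,\frac{\sigma_i}{1+\sigma_i\norm{p_i}^2}I\Big),\\
X_i^\dagger S_i\Xi_i\ \text{ has independent }\N\big(0,(X_i^TX_i)^{-1}\big)\text{ columns}.
\end{gathered}
\end{equation}
For tall $j>i$, the law of $T_j$ given $(y,\kappa_{<j},Z_{<j})$ depends only on $(y,T_1,\dots,T_{j-1})$. Given $y$, the pair $(B',W)$ is independent of the tall blocks of $(\kappa,Z)$. Hence (\ref{eq:posterior}) also holds given $\cF_i$.

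We need the following estimates, of which the first three concern $i\ge2$:
\begin{equation}
\label{eq:estimates}
\begin{gathered}
\norm{(X_i^TX_i)^{-1}}=O_P(1/d),\qquad \tr(X_i^TX_i)^{-1}=J_i/h_i+o_P(1),\\
\norm{X_i^\dagger S_iy}=O_P(1),\qquad \norm{p_i}^2=(1+o_P(1))\,h_i/r_i .
\end{gathered}
\end{equation}
To see them, write $X_i=Y(I+\kappa_{<i}\kappa_{<i}^T)^{1/2}$ with $Y$ standard Gaussian. The first follows from (\ref{eq:singular}) and $h_i\ge d/(2N)$. By (\ref{eq:wishart}), each of the $J_i\le2Nh_i$ diagonal entries of $(Y^TY)^{-1}$ has mean $1/(h_i-1)$ and standard deviation $O(h_i^{-3/2})$. The rank one change of covariance alters the trace by at most $\norm{(Y^TY)^{-1}}$, which gives the second estimate. For the last two, apply (\ref{eq:regression}) to the first $J_i$ columns. It shows that $X_i^\dagger S_iy$ is a vector of norm at most one plus a conditionally centered Gaussian vector with covariance at most $(X_i^TX_i)^{-1}$. It also shows that $(1+\norm{\kappa_{<i}}^2)\norm{p_i}^2\sim\chi^2_{h_i}$.

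Given $(y,\kappa_{<i},Z_{<i})$, the entries of $\bar\kappa_i$ are independent centered Gaussians with variance $\sigma_i^2\norm{p_i}^2/(1+\sigma_i\norm{p_i}^2)$. Thus
\begin{equation}
\label{eq:kappabar}
\norm{\bar\kappa_i}^2=(1+o_P(1))\frac{d_i\sigma_i^2h_i}{r_i+\sigma_ih_i}=O_P(\gamma).
\end{equation}

Now decompose
\begin{equation*}
\Delta_ia_i=\zeta_i\,X_i^\dagger S_iy+u_i,\qquad \zeta_i=(\kappa_i-\bar\kappa_i)^Ta_i,\qquad u_i=X_i^\dagger S_i\Xi_ia_i .
\end{equation*}
The vector $a$ is $\cF_i$-measurable, and $\sigma_i=O(\gamma/d)$. By (\ref{eq:posterior}), (\ref{eq:estimates}) and Chebyshev's inequality given $\cF_i$,
\begin{equation*}
\zeta_i=o_P(\sqrt\gamma)\norm a,\qquad
\norm{u_i}^2=\frac{J_i}{h_i}\norm{a_i}^2+o_P(1)\norm a^2,\qquad
z^Tu_i=o_P(1)\norm z\norm a
\end{equation*}
for any $\cF_i$-measurable vector $z$.

By (\ref{eq:a}), $\alpha'=\alpha^{(L)}$, where $\alpha^{(1)}=a_1$ and $\alpha^{(i)}=(\alpha^{(i-1)}-\Delta_ia_i,\ a_i)$. Both $\alpha^{(i-1)}$ and $\kappa_{<i}$ are $\cF_i$-measurable, and $\norm\kappa=O_P(\sqrt\gamma)$. Using these two vectors as $z$, induction over the at most $N$ tall blocks gives
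\begin{equation*}
\norm{\alpha'}^2=\sum_{i\le L}\frac{n_i}{h_i}\norm{a_i}^2+o_P(1)\norm a^2,\qquad
\kappa^T\alpha'=\sum_{i\le L}\bar\kappa_i^Ta_i+o_P(\sqrt\gamma)\norm a .
\end{equation*}
Since $n_i/h_i\ge1$, the Cauchy--Schwarz inequality and (\ref{eq:kappabar}) yield
\begin{equation}
\label{eq:Q}
Q(\alpha')\le\Gamma+o_P(\gamma),\qquad \Gamma=\sum_{i\le L}\frac{d_i\sigma_i^2h_i^2}{n_i(r_i+\sigma_ih_i)} .
\end{equation}

\paragraph{Step 5: Optimizing over the staircase.}
We have $g(t,\mu)\le s(t)$, and $g$ is Lipschitz on $[0,\gamma]\times[0,\infty)$ with constant $O(1)$. Indeed, the partial derivatives of $(\mu-t)_+^2/\mu$ are bounded by $2$. The factor $r(t)+s(t)(\mu-t)_+$ is at least one, and both this factor and $s(t)$ have bounded logarithmic derivatives.

By (\ref{eq:riemann}), term $i$ of $\Gamma$ equals $(d_i/\bar m)\big(g(t_i,n_i/\bar m)+O(1/N)\big)$. The first term is $O(\gamma/N)$. To bound the others, put $\mu(t)=m_{\lceil\bar mt\rceil}/\bar m$ for $0<t\le\gamma$. This function is nonincreasing, and its integral is at most $k/\bar m^2\le\gamma$. For $i\ge2$ and $t\in(t_{i-1},t_i]$, (\ref{eq:round}) gives $n_i/\bar m\le\mu(t)+\gamma/N$. Therefore $g(t_i,n_i/\bar m)\le g(t,\mu(t))+O(1/N)$. Since $d_i\le d_{i-1}+1$, Lemma \ref{lem:alloc} gives
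\begin{equation*}
\Gamma\le\int_0^\gamma g(t,\mu(t))\,dt+O(\gamma/N)+o(\gamma)\le c\rho_0+O(\gamma/N)+o(\gamma).
\end{equation*}
By (\ref{eq:bc}),
\begin{equation*}
\frac{1+\rho_0}{1+c\rho_0}-1=\frac{\rho_0\gamma}{\gamma+\rho_0(1-\gamma)}=f(\rho_0).
\end{equation*}
Combining these with (\ref{eq:riemann}), (\ref{eq:angle}) and (\ref{eq:Q}), we get
\begin{equation*}
e_*(\alpha')\ge f(\rho_0)-O(\gamma/N)-o_P(\gamma).
\end{equation*}

We now return from $\alpha'$ to $\alpha$. By (\ref{eq:short}), with probability tending to one, either $\norm\alpha>d$ or $\norm{\alpha-\alpha'}\le\sqrt N/\bar m=o(\sqrt\gamma)$. In the first case $e_*(\alpha)\ge d^2-1$. In the second, $\sqrt{e_*(\alpha)}\ge\sqrt{e_*(\alpha')}-o_P(\sqrt\gamma)$. The ratio $f(\rho_0)/\gamma$ is bounded above and away from zero. So by (\ref{eq:population}), we can fix $N$ large enough that
\begin{equation*}
\Prob_\nu\big(\err(x;A,y)\ge(1-\theta/2)f(\rho_0)\big)\longrightarrow1 .
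\end{equation*}
The sequence of staircases and estimators was arbitrary, and $\nu$ does not depend on it. The convergence is therefore uniform over both. Apply (\ref{eq:transfer_b}) with SNR bound $(1+\theta)\rho_0$, and with $\psi$ equal to zero below $(1-\theta)f(\rho_0)$ and to one above $(1-\theta/2)f(\rho_0)$. This proves (\ref{eq:core}). \done

\subsection{Proof of Theorem \ref{theo:upper}}
For $m\le d+1$, part (a) is the identity $\err(0)=\rho$. Otherwise, Lemma \ref{lem:classical} gives $\E\err(\lambda\widehat x)=\lambda^2v+(1-\lambda)^2\rho$ for each fixed $\lambda$. Taking $\lambda=\eta^2/(\eta^2+v)$ proves (a).

For (b), scale so that $\norm{y^\perp}=1$. Put $\lambda=\rho/(\rho+v)$, $\widehat\lambda=\widehat\rho/(\widehat\rho+v)$ and $\epsilon=1/d+1/(m-d)$. Since $\E\err(\lambda\widehat x)=\rho v/(\rho+v)$, by Minkowski's inequality it suffices to prove
\begin{equation}
\label{eq:adapt}
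\E\big[(\widehat\lambda-\lambda)^2\norm{A\widehat x}^2\big]\le Cv\epsilon .
\end{equation}
Here $C$ denotes an absolute constant that may change from line to line. Let
\begin{equation*}
F_0=\rho+\frac dm,\qquad F_1=\frac{\norm{SA\widehat x}^2}{F_0},\qquad F_2=\frac{m\norm{SA\widehat x-Sy}^2}{m-d},\qquad F=\frac{F_0F_1}{F_2}.
\end{equation*}
Then $\widehat\rho=(F-d/m)_+$, so $|\widehat\rho-\rho|\le|F-F_0|$. As $v\ge d/m$, we have $\rho+v\ge F_0$ and $\widehat\rho+v\ge\max(F,v)$. Hence
\begin{equation*}
(\widehat\lambda-\lambda)^2=\frac{v^2(\widehat\rho-\rho)^2}{(\rho+v)^2(\widehat\rho+v)^2}
\le\frac{v}{\rho+v}\cdot\frac{(F-F_0)^2}{FF_0}
=\frac{v}{\rho+v}\cdot\frac{(F_1-F_2)^2}{F_1F_2}.
\end{equation*}

Since $SA$ and $Sy^\perp$ are independent and Gaussian, $(m-d)F_2\sim\chi^2_{m-d}$. Likewise, $(m\rho+d)F_1$ has the law of $Y=(\sqrt{\rho V_1}+z)^2+V_2$, where $V_1\sim\chi^2_m$, $V_2\sim\chi^2_{d-1}$ and $z\sim\N(0,1)$ are independent. The moments of these variables give
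\begin{equation*}
\norm{Y-(m\rho+d)}_{L^8}\le C\big(\rho\sqrt m+\sqrt{\rho m}+\sqrt d\big)\le C(m\rho+d)/\sqrt d,
\end{equation*}
and so $\norm{F_1-F_2}_{L^8}\le C\sqrt\epsilon$. From $Y\ge V_2$ and $\rho V_1\le2Y+2z^2$ we get
\begin{equation*}
\frac{m\rho+d}{Y}\le\frac{2m}{V_1}\Big(1+\frac{z^2}{V_2}\Big)+\frac d{V_2}.
\end{equation*}
All the chi-squared variables here have at least $19$ degrees of freedom, so $1/F_1$ and $1/F_2$ are bounded in $L^8$ by an absolute constant. H\"older's inequality now gives $\norm{(\widehat\lambda-\lambda)^2}_{L^2}\le Cv\epsilon/(\rho+v)$. Finally, $\norm{A\widehat x}^2\le2\rho+2\err(\widehat x)$ has $L^2$ norm at most $C(\rho+v)$ by Lemma \ref{lem:classical}. The Cauchy--Schwarz inequality proves (\ref{eq:adapt}). \done

\end{document}
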